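\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\linucb}{\texttt{LT-LinUCB}}
\newcommand{\likucb}{\texttt{LT-LikUCB}}
\newcommand{\pairoracle}{\texttt{PairOracle}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Regret Bound for\\ Online Influence Maximization under the Linear Threshold Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online influence maximization (OIM), a learner repeatedly seeds a network whose edge weights it does not know. For the linear threshold (LT) model with node-level feedback, the main theorem of Li, Kong, Tang, Li and Chen (2020) states a regret bound of order $\mathrm{poly}(m)\sqrt{T}\log T$ for $m$ edges and $T$ rounds. We give a short proof of this bound with the same feedback, the same offline oracle and no added assumption. The proof compares two diffusions through their final active sets, and its only concentration tool is Ville's inequality. It also improves the worst-case bound on $n$ nodes by a factor of $n^{3/2}$. One change to the statement is unavoidable: the original algorithm \linucb{} uses a biased estimator, and we show that it has linear regret on a six-node graph. We therefore prove the bound with its estimation step replaced by a likelihood update.
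\end{abstract}

\section{Introduction}

Products and opinions spread through social networks from one person to the next. Influence maximization \cite{KKT} asks which few people should be approached first so that the spread is as large as possible. When the strengths of the connections are unknown, they have to be learned from the campaigns themselves. This is the bandit problem known as online influence maximization (OIM).

In the linear threshold (LT) model, a node becomes active once the total weight of its active in-neighbors reaches a random threshold. Li \emph{et al.}~\cite{Li} study OIM in this model when only the activation times of nodes are seen. Their algorithm \linucb{} keeps a confidence ellipsoid for the incoming weights of each node and asks an offline oracle for an optimistic seed set. Their main result \cite[Theorem 2]{Li}\footnote{All references to \cite{Li} are to the arXiv version.} states a regret of $O(\gamma(G)Dn\sqrt{mT}\log T)$, where $D$ is the length of the longest simple path and $\gamma(G)\le n^{3/2}$ is a graph constant. Most of the work lies in the group observation modulated (GOM) bounded smoothness property. Its derivation follows two diffusions step by step through eight families of events. A lemma on sampling a random diffusion step and a self-normalized concentration inequality then connect this property to the algorithm.

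In this paper, we replace the step-by-step comparison by one observation: \emph{if new weights take the diffusion outside the old final set $F$, then under the new weights $F$ alone activates some node outside $F$.} This gives a smoothness inequality in one paragraph, with no sum over diffusion steps. The likelihood of a cascade is affine in the weights of each node, and its curvature controls exactly the terms in that inequality. The usual determinant argument then gives regret $O(\gamma(G)\sqrt{nmT}\log T+n\sqrt T)$.

We prove this for an algorithm \likucb{} that differs from \linucb{} only in how the ellipsoids are computed. Some change is necessary, because Theorem 2 of \cite{Li} is false for \linucb{} as printed, and so is the GOM property. Section~\ref{sec:counter} gives the counterexamples. The proof of the regret bound does not depend on them. It consists of Lemma~\ref{lem:cascade} and Appendices~\ref{app:smooth}--\ref{app:regret}, and it uses no result of \cite{Li}.

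\paragraph{Related Work}
Kempe \emph{et al.}~\cite{KKT} formulate influence maximization for the LT and independent cascade (IC) models. Wang and Chen \cite{WC} and Wen \emph{et al.}~\cite{Wen} analyze OIM under IC with edge-level feedback, using smoothness inequalities weighted by observation probabilities. Li \emph{et al.}~\cite[Appendix E]{Li} shorten those proofs by locating the first edge of a path that is live in one realization and not in the other. Our smoothness proof is a node version of that idea. The coupling by common thresholds, the oracle and the outline of the regret calculation also come from \cite{Li}. Zhang \emph{et al.}~\cite{Zhang} and Feng and Chen \cite{FC} adapt the GOM property to the IC model and to causal bandits. Those are different statements, and our counterexamples do not concern them. We know of no other proof of the LT bound and of no earlier report of the errors.

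Kagan \emph{et al.}~\cite{Kagan} use the product form of the cascade likelihood to estimate threshold models. They consider independent cascades and weights bounded away from the boundary of the parameter set, while we need adaptive seeds and arbitrary weights. Our confidence lemma combines three known devices. Shrinking a simplex towards a point is the analysis by Blum and Kalai \cite{BK} of Cover's universal portfolio \cite{Cover}. Orabona and Jun \cite{OJ} and Lee \emph{et al.}~\cite{LYJ} turn bounds of this kind into confidence sequences through Ville's inequality. Faury \emph{et al.}~\cite{Faury} restrict an estimator by past confidence bounds to control curvature in logistic bandits. The determinant argument is standard for linear bandits \cite{DHK,APS}.

\section{Setting}\label{sec:setting}

We use the model of \cite{Li}. Let $G=(V,E)$ be a simple directed graph with $n$ nodes and $m\ge1$ edges, whose longest simple path has length $D$. Let $N(v)$ be the set of in-neighbors of $v$, and put $d_v=|N(v)|$ and $d=\max_v d_v$. For $X\subseteq V$, let $\chi_v(X)\in\{0,1\}^{N(v)}$ be the indicator of $X\cap N(v)$. For $q\in\mathbb{R}^{N(v)}$ write $q(X)=\chi_v(X)^\top q$. A weight vector $w\in[0,1]^m$ consists of the blocks $w_v\in[0,1]^{N(v)}$ of incoming weights. It is \emph{admissible} if each $w_v$ lies in the simplex
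\[
\Delta_v=\{q\in[0,1]^{N(v)}: q(V)\le 1\}.
\]

Given a seed set $S$, draw independent thresholds $\theta_v$ uniformly from $(0,1]$. The \emph{cascade} is the sequence
\[
B_{-1}=\emptyset,\qquad B_0=S,\qquad B_{\tau+1}=B_\tau\cup\{v:\theta_v\le w_v(B_\tau)\}\quad(\tau\ge0).
\]
It stops growing by time $D$. Its final set is $F=B_D$, and the influence spread is $r(S,w)=\E|F|$. These definitions apply whether or not $w$ is admissible. For a budget $1\le K\le n$, let $\opt_w=\max_{|S|\le K}r(S,w)$.

The true vector $w$ is admissible and unknown. In round $t$ the learner picks a set $S_t$ of at most $K$ seeds and observes a cascade with fresh thresholds. It may call an $(\alpha,\beta)$-approximation \pairoracle. The input is a product $\cC=\prod_v\cC_v$ of ellipsoids intersected with unit cubes. The output is a pair $(S',w')$ with $|S'|\le K$ and $w'\in\cC$ such that, with probability at least $\beta$,
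\[
r(S',w')\ge\alpha\max_{|S|\le K,\ w''\in\cC}r(S,w'').
\]
Adding seeds never lowers the spread, so we pad $S'$ to exactly $K$ nodes. The $\alpha\beta$-scaled regret is
\[
R(T)=\E\sum_{t=1}^T\bigl(\alpha\beta\,\opt_w-r(S_t,w)\bigr).
\]
Logarithms are natural, $\norm{x}_M=\sqrt{x^\top Mx}$, and $z_+=\max\{z,0\}$.

\section{\likucb{} Algorithm}\label{sec:alg}

We first determine what a cascade reveals. Fix an admissible $w$ and an increasing sequence $S=B_0\subseteq B_1\subseteq\cdots$ with union $F$. By induction on $\tau$, the cascade equals this sequence if and only if
\begin{align*}
w_v(B_{\tau-2})&<\theta_v\le w_v(B_{\tau-1}) &&\text{for all }\tau\ge1\text{ and }v\in B_\tau\setminus B_{\tau-1},\\
w_v(F)&<\theta_v\le 1&&\text{for all }v\notin F.
\end{align*}
These conditions describe a box of thresholds. Its volume is $\prod_v f_v(w_v)$, where
\begin{equation}\label{eq:f}
f_v(q)=\begin{cases}
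1,& v\in S,\\
q(B_{\tau-1}\setminus B_{\tau-2}),& v\in B_\tau\setminus B_{\tau-1},\ \tau\ge1,\\
1-q(F),& v\notin F.
\end{cases}
\end{equation}
Each factor $f_v$ is known to the learner, and it is affine and nonnegative on $\Delta_v$.

\begin{lemma}\label{lem:cascade}
For a cascade generated by an admissible $w$, the following hold.
\begin{enumerate}
\item[(a)] Given the cascade, $\theta_v$ is uniform on $(w_v(F),1]$ for each $v\notin F$.
\item[(b)] $\E[f_v(q)/f_v(w_v)]\le1$ for every $v\in V$ and $q\in\Delta_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the cascade, the thresholds are uniform on its box, which proves (a). The expectation in (b) is the sum of $f_v(q)\prod_{u\ne v}f_u(w_u)$ over the cascades of positive probability. These terms are the probabilities of distinct cascades when $w_v$ is replaced by $q$.
\end{proof}

Algorithm~\ref{alg} selects seeds in the same way as \linucb, with the radius
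\[
\kappa_t=\sqrt{2d\log t+2\log(1/\delta)+4}.
\]
Each ellipsoid is centered at a constrained maximum likelihood estimate, so a concave maximization (of the log-likelihood) takes the place of a linear solve. When a node stays inactive, the indicator of its active in-neighbors enters the Gram matrix, divided by an upper confidence bound on $1-w_v(F)$.

\begin{algorithm}[ht]
\caption{\likucb}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $G$, budget $K$, $\delta\in(0,1)$, \pairoracle
\STATE \textbf{Initialize:} $M_{0,v}=I$, $\hat w_{0,v}=0$, $Q_{0,v}=\Delta_v$ for all $v$
\FOR{$t=1,2,\ldots$}
\STATE $\cC_{t,v}=\{q\in[0,1]^{N(v)}:\norm{q-\hat w_{t-1,v}}_{M_{t-1,v}}\le\kappa_t\}$ for all $v$
\STATE Obtain $(S_t,w_t)$ from \pairoracle{} on $\cC_t=\prod_v\cC_{t,v}$
\STATE Play $S_t$; record the final set $F_t$ and the factors $f_{t,v}$ of \eqref{eq:f}
\FOR{$v\in V$}
\STATE $x_{t,v}=\chi_v(F_t)$ if $v\notin F_t$, and $x_{t,v}=0$ otherwise
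\STATE $\ell_{t,v}=x_{t,v}^\top\hat w_{t-1,v}-\kappa_t\norm{x_{t,v}}_{M_{t-1,v}^{-1}}$
\STATE $A_{t,v}=x_{t,v}/(1-\ell_{t,v})$, \quad $M_{t,v}=M_{t-1,v}+A_{t,v}A_{t,v}^\top$
\STATE $Q_{t,v}=\{q\in Q_{t-1,v}:x_{t,v}^\top q\ge\ell_{t,v}\}$, \quad $\hat w_{t,v}\in\argmax_{q\in Q_{t,v}}\prod_{s\le t}f_{s,v}(q)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update is always defined. The polytope $Q_{t,v}$ contains $\hat w_{t-1,v}$. If $x_{t,v}=0$ then $\ell_{t,v}=0$, and otherwise $1-\ell_{t,v}\ge\kappa_t\norm{x_{t,v}}_{M_{t-1,v}^{-1}}>0$ because $\hat w_{t-1,v}\in\Delta_v$. In particular,
\begin{equation}\label{eq:z}
z_{t,v}:=\norm{A_{t,v}}_{M_{t-1,v}^{-1}}\le 1/\kappa_t\le 1/2.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:width}
0\le\frac{x_{t,v}^\top q-\ell_{t,v}}{1-\ell_{t,v}}\le 2\kappa_t z_{t,v}\qquad\text{for all }q\in\cC_{t,v}.
\end{equation}

\begin{lemma}\label{lem:conf}
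For each node $v$, with probability at least $1-\delta$ we have $w_v\in\cC_{t,v}$ for all $t\ge1$.
\end{lemma}

\subsection{Regret Analysis}

For $u\notin S$, let $N_{S,u}$ be the number of nodes $v\notin S$ such that $u$ lies on a simple path from $S$ to $v$, where $v=u$ is allowed. The graph constant of \cite{Li} is\footnote{Allowing non-simple paths, or including seeds in the sum, only increases $\gamma(G)$. Our bounds hold under those readings too.}
\[
\gamma(G)=\max_{|S|\le K}\Bigl(\sum_{u\notin S}N_{S,u}^2\Bigr)^{1/2},\qquad 1\le\gamma(G)\le n^{3/2}.
\]
For real $a<1$ and $b$, let
\[
\varphi(a,b)=\frac{(\min\{b,1\}-a)_+}{1-a}.
\]
This is the probability that a uniform point of $(a,1]$ is at most $b$, so it is nonincreasing in $a$. The next theorem takes the place of the GOM property.

\begin{theorem}[Final-set smoothness]\label{thm:smooth}
Let $w$ be admissible and $w'\in[0,1]^m$. For every seed set $S$,
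\[
r(S,w')-r(S,w)\le\E\sum_{u\notin F}N_{S,u}\,\varphi\bigl(w_u(F),w'_u(F)\bigr),
\]
where $F$ is the final set of the cascade from $S$ under $w$.
\end{theorem}

By \eqref{eq:width}, the ellipsoids bound each term on the right. This gives the main result.

\begin{theorem}\label{thm:main}
For every graph, admissible $w$, $\delta\in(0,1)$ and $T\ge1$, \likucb{} with an $(\alpha,\beta)$-approximation \pairoracle{} satisfies
\begin{equation}\label{eq:main}
R(T)\le\kappa_T\,\gamma(G)\sqrt{10\,mT\log(1+T)}+n\delta T(n-K).
\end{equation}
For $T\ge2$ and $\delta=1/(n\sqrt T)$, this gives $R(T)\le C\gamma(G)\sqrt{nmT}\log T+n\sqrt T$ with an absolute constant $C$.
\end{theorem}

For comparison, put $\rho_t=\sqrt{n\log(1+tn)+2\log(1/\delta)}+\sqrt n$. The bound stated in \cite[Theorem 2]{Li} is
\begin{equation}\label{eq:old}
R(T)\le2\rho_T\,\gamma(G)D\sqrt{\frac{mnT\log(1+T)}{\log(1+n)}}+n\delta T(n-K),
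\end{equation}
which is $O(\gamma(G)Dn\sqrt{mT}\log T)$ for $\delta=1/(n\sqrt T)$. Since $\kappa_T^2\le2\rho_T^2$, the first term of \eqref{eq:main} is at most
\[
\frac1D\sqrt{\frac{5\log(1+n)}{n}}
\]
times that of \eqref{eq:old}. This factor is always below $2$, and it is below $1$ when $D\ge2$. Thus Theorem~\ref{thm:main} gives the stated order on every graph, and it gives \eqref{eq:old} itself when $D\ge2$. For $D=1$, ordinary least squares recovers the numerical constant as well. The proofs and this last case are in Appendix~\ref{app:analysis}.

\section{A Counterexample for \linucb}\label{sec:counter}

This section explains why the estimator had to change. We first recall the update of \linucb. Let $\tau_1(v)$ be the first time at which $v$ has an active in-neighbor, and let $\tau_2(v)$ be its activation time. Each is set to $D+1$ if there is no such time. The algorithm draws $\tau$ uniformly from $\{\tau_1(v),\ldots,\tau_2(v)-1\}$, if this set is nonempty. It records the regressor $\chi_v(B_\tau)$, with response $1$ if $v$ is activated at time $\tau+1$ and $0$ otherwise. Its ellipsoids are those of ridge regression on these samples, with radius $\rho_t$. In this notation the GOM property \cite[Theorem 1]{Li} reads
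\begin{equation}\label{eq:gom}
|r(S,w')-r(S,w)|\le\E\sum_{v\notin S}\ \sum_{u\in V_{S,v}}\ \sum_{\tau=\tau_1(u)}^{\tau_2(u)-1}\bigl|w'_u(B_\tau)-w_u(B_\tau)\bigr|,
\end{equation}
where $V_{S,v}$ is the set of nodes on paths from $S$ to $v$.

The range from which $\tau$ is drawn depends on $\theta_v$. Hence the regressor carries information about the threshold, and the samples are biased. To see the effect, let $G_0$ be the graph on six nodes with the following edges and weights:
\begin{equation}\label{eq:instance}
s\xrightarrow{\ 1\ }a,\qquad s\xrightarrow{1/3}v,\qquad a\xrightarrow{1/2}v,\qquad s'\xrightarrow{\ 1\ }a',\qquad s'\xrightarrow{4/5}v'.
\end{equation}

\begin{theorem}\label{thm:counter}
On the instance \eqref{eq:instance} with $K=1$, an exact oracle and $\delta=1/(n\sqrt T)$, \linucb{} has regret at least $T/30-O(\sqrt T)$. Moreover, no constant multiple of the right side of \eqref{eq:gom} bounds its left side for all admissible $w,w'$ on $G_0$.
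\end{theorem}

The proof is in Appendix~\ref{app:counter}.

\section{Conclusion}

The regret bound of \cite{Li} holds once the estimator is based on the cascade likelihood. It then follows from a comparison of final active sets, one application of Ville's inequality and a determinant bound. The pair oracle is still needed, and we have not addressed its computational cost. Activation times enter our algorithm only through the likelihood, so it is natural to ask whether the same bound holds when only final sets are observed.

\appendix

\section{Analysis and Discussions of \likucb}\label{app:analysis}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Run the cascades under $w$ and $w'$ with the same thresholds, and let $F$ and $F'$ be their final sets. Call $y$ a \emph{parent} of $u\in F'$ if $y\in N(u)$ and $y$ is activated strictly before $u$ under $w'$. Every node of $F'\setminus S$ has a parent, since thresholds are positive.

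From any $v\in F'\setminus F$, move repeatedly to a parent, choosing one outside $F$ whenever possible, until $S$ is reached. In reverse this traces a simple path from $S$ to $v$. Since $S\subseteq F$, some move goes from a node $u\notin F$ into $F$. All parents of this $u$ lie in $F$, so $\theta_u\le w'_u(F)$. Charge $v$ to $u$. Each $u$ is charged at most $N_{S,u}$ times, and therefore
\[
|F'|-|F|\le|F'\setminus F|\le\sum_{u\notin F}N_{S,u}\,\mathbf 1\{\theta_u\le w'_u(F)\}.
\]
Condition on the cascade under $w$, apply Lemma~\ref{lem:cascade}(a), and take expectations. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

We may assume $d_v\ge1$. We drop the index $v$ elsewhere, so that $w$ means $w_v$. Let
\[
L_t(q)=\prod_{s\le t}\frac{f_s(q)}{f_s(w)},
\]
and let $Z_t$ be the average of $L_t$ over the simplex $\Delta$. By Lemma~\ref{lem:cascade}(b), $Z_t$ is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality (Lemma~\ref{lem:ville}), with probability at least $1-\delta$ we have $Z_t\le1/\delta$ for all $t$. We argue on this event.

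For $q\in\Delta$ and $t\ge1$, the set $(tq+\Delta)/(t+1)$ is a subset of $\Delta$ of relative volume $(t+1)^{-d_v}$. Each $f_s$ is affine and nonnegative on $\Delta$, so on this subset $L_t\ge(\frac{t}{t+1})^tL_t(q)\ge L_t(q)/e$. Hence
\begin{equation}\label{eq:lik}
L_t(q)\le e(t+1)^{d}/\delta\qquad\text{for all }q\in\Delta.
\end{equation}

We now use induction on $t$. We have $w\in\cC_1$ because $\norm{w}_2\le1$. Suppose $w\in\cC_s$ for all $s\le t$. Then $w\in Q_t$ by \eqref{eq:width}, so $L_t(\hat w_t)\ge L_t(w)=1$. The segment $q_\lambda=\hat w_t+\lambda(w-\hat w_t)$, $0\le\lambda\le1$, lies in $Q_t$. Each $f_s$ is positive at its two ends, and hence along it. The function $g(\lambda)=\log L_t(q_\lambda)$ satisfies $g(1)=0$, $g'(0)\le0$ by maximality of $\hat w_t$, and
\[
-g''(\lambda)=\sum_{s\le t}\frac{(f_s(w)-f_s(\hat w_t))^2}{f_s(q_\lambda)^2}\ \ge\ \sum_{s\le t}\bigl(A_s^\top(w-\hat w_t)\bigr)^2=:H.
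\]
The inequality holds term by term, since $f_s(q_\lambda)=1-x_s^\top q_\lambda\le1-\ell_s$ whenever $x_s\ne0$. Taylor's formula gives $0\le g(0)-H/2$. Two points of $\Delta$ have squared distance at most $2$, so \eqref{eq:lik} yields
\[
\norm{w-\hat w_t}_{M_t}^2\le2+H\le2+2\log L_t(\hat w_t)\le4+2d\log(t+1)+2\log(1/\delta)=\kappa_{t+1}^2.
\]
Thus $w\in\cC_{t+1}$. \qed

\subsection{Proof of the Regret}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T'$ be the largest $t\le T$ such that $w\in\cC_1\cap\cdots\cap\cC_t$. The event $\{t\le T'\}$ is determined before the oracle call of round $t$. On this event the conditional expectation of $r(S_t,w_t)$ is at least $\alpha\beta\,\opt_w$. By Lemma~\ref{lem:conf}, $T'<T$ has probability at most $n\delta$, and no round costs more than $n-K$. So
\[
R(T)\le\E\sum_{t\le T'}\bigl(r(S_t,w_t)-r(S_t,w)\bigr)+n\delta T(n-K).
\]
Let $t\le T'$ and $u\notin F_t$. Applying \eqref{eq:width} first to $w_u$ and then to $w_{t,u}$ gives
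\[
\varphi\bigl(w_u(F_t),w_{t,u}(F_t)\bigr)\le\varphi\bigl(\ell_{t,u},w_{t,u}(F_t)\bigr)\le2\kappa_Tz_{t,u}.
\]
Apply Theorem~\ref{thm:smooth} given the past and $(S_t,w_t)$, and then the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
R(T)-n\delta T(n-K)\le2\kappa_T\,\E\sum_{t\le T'}\sum_{u\notin S_t}N_{S_t,u}z_{t,u}
\le2\kappa_T\gamma(G)\sqrt T\,\Bigl(\sum_u\E\sum_{t\le T'}z_{t,u}^2\Bigr)^{1/2}.
\end{equation}

Fix $u$ and put $Y=\sum_{t\le T'}\norm{A_{t,u}}_\infty$. We have $\det M_{t,u}=(1+z_{t,u}^2)\det M_{t-1,u}$, and $z_{t,u}^2\le\frac54\log(1+z_{t,u}^2)$ by \eqref{eq:z}. The determinant of the positive definite matrix $M_{T',u}$ is at most the product of its diagonal entries, each of which is at most $(1+Y)^2$. Hence
\[
\sum_{t\le T'}z_{t,u}^2\le\tfrac54\log\det M_{T',u}\le\tfrac52\,d_u\log(1+Y).
\]
If $t\le T'$ and $A_{t,u}\neq0$, then $u\notin F_t$ and
\[
\norm{A_{t,u}}_\infty=\frac1{1-\ell_{t,u}}\le\frac1{1-w_u(F_t)}=\frac{f_{t,u}(0)}{f_{t,u}(w_u)}.
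\]
So Lemma~\ref{lem:cascade}(b) with $q=0$ gives $\E Y\le T$. By Jensen's inequality, $\E\sum_{t\le T'}z_{t,u}^2\le\frac52d_u\log(1+T)$. Substituting this in \eqref{eq:cs} and using $\sum_ud_u=m$ proves \eqref{eq:main}. Finally, for $\delta=1/(n\sqrt T)$ and $T\ge2$ we have $\kappa_T^2=(2d+1)\log T+2\log n+4=O(n\log T)$.
\end{proof}

\subsection{Discussions}

\paragraph{Comparisons of regret bounds}
With $\gamma(G)\le n^{3/2}$ and $D<n$, the bound \eqref{eq:old} is $O(n^{7/2}\sqrt{mT}\log T)$, while \eqref{eq:main} is $O(n^2\sqrt{mT}\log T)$. The factor $D$ disappears because Theorem~\ref{thm:smooth} has one term per node. The rest of the gain comes from \eqref{eq:z}, which bounds the normalized regressors by a constant.

\paragraph{The constant when $D=1$}
Here only seeds can influence a node $v\notin S$, so it is activated with probability $w_v(S)$. The samples $(\chi_v(S_t),\mathbf 1\{v\in F_t\})$ for $v\notin S_t$ are therefore unbiased. Use their ridge regression ellipsoids with radius $\rho_t$. By Lemma~\ref{lem:ridge}, they all contain the true weights with probability at least $1-n\delta$. Put $z_{t,v}=\norm{\chi_v(S_t)}_{M_{t-1,v}^{-1}}$ for $v\notin S_t$, and $z_{t,v}=0$ otherwise. For $t\le T'$,
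\[
r(S_t,w_t)-r(S_t,w)\le\sum_{v\notin S_t}|w_{t,v}(S_t)-w_v(S_t)|\le2\rho_T\sum_{v\notin S_t}N_{S_t,v}z_{t,v},
\]
so \eqref{eq:cs} holds with $\rho_T$ in place of $\kappa_T$. Since $z_{t,v}^2\le n$, concavity of the logarithm gives
\[
\sum_{t\le T}z_{t,v}^2\le\frac{n\log\det M_{T,v}}{\log(1+n)}\le\frac{n\,d_v\log(1+T)}{\log(1+n)}.
\]
This is the calculation of \cite{Li}, and it yields \eqref{eq:old} with its constant.

\section{Analysis of the Counterexample}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Here $n=6$ and $D=2$. The seed $s$ has spread $2+5/6$ and is optimal. The seed $s'$ has spread $2+4/5$, which is smaller by $1/30$. Any other choice has spread at most $2$ under every weight vector.

Order the in-neighbors of $v$ as $(s,a)$. When $s$ is played, $\tau_1(v)=0$, and $\tau_2(v)$ equals $1,2,3$ with probabilities $1/3,1/2,1/6$. The sample that \linucb{} records for $v$ thus has the following law.
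\begin{center}
\begin{tabular}{cccc}
\toprule
Regressor & With response $1$ & With response $0$ & Mean response given the regressor\\
\midrule
$(1,0)$ & $1/3$ & $1/4+1/18$ & $12/23$\\
$(1,1)$ & $1/4$ & $1/9$ & $9/13$\\
\bottomrule
\end{tabular}
\end{center}
Let $\tilde w\in[0,1]^m$ agree with $w$ except that $\tilde w_v=(\frac{12}{23},\frac9{13}-\frac{12}{23})$. In rounds with seed $s$ or $s'$, the samples of every node are unbiased for $\tilde w$.

Apply Lemma~\ref{lem:ridge} to each node, with the samples replaced by zero from the first round in which any other seed set is chosen. We obtain an event $\mathcal E$ of probability at least $1-6\delta$ on which $\tilde w\in\cC_t$ up to and including that round. But $\tilde w\in\cC_t$ forces the exact oracle to return a pair of value at least $r(\{s'\},\tilde w)=14/5>2$. So on $\mathcal E$ only $s$ and $s'$ are played, and $\tilde w\in\cC_t$ for all $t$.

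Let $k_t$ count the samples of $v$ with regressor $(1,1)$ before round $t\le T$. Suppose that $\mathcal E$ holds and $s$ is played in round $t$. Then the entries of $w_{t,v}$ sum to at least $4/5$, while those of $\tilde w_v$ sum to $9/13<4/5-1/10$. Both vectors lie in $\cC_{t,v}$, so
\[
k_t/100\le\norm{w_{t,v}-\tilde w_v}^2_{M_{t-1,v}}\le4\rho_T^2.
\]
Let $J$ count the rounds $t\le T$ in which $s$ is played and $k_t\le400\rho_T^2$. Given the past, each play of $s$ increases $k_t$ with probability $13/36$. Hence $\frac{13}{36}\E J\le400\rho_T^2+1=O(\log T)$. On $\mathcal E$ the seed $s'$ is played $T-J$ times, and no round ever has negative regret. Therefore
\[
R(T)\ge\frac{(1-6\delta)T-\E J}{30}=\frac T{30}-O(\sqrt T).
\]

For the second claim, take $S=\{s\}$, $w_v=(1-\varepsilon,0)$ and $w'_v=(1-\varepsilon,\varepsilon)$, with the other weights as in \eqref{eq:instance}. The left side of \eqref{eq:gom} is $\varepsilon$. On the right, the only nonzero terms are those of node $v$ at $\tau=1,2$, and each equals $\varepsilon$. They are present only if $v$ is not activated at time $1$, which has probability $\varepsilon$. So the right side is $2\varepsilon^2$. Let $\varepsilon\to0$.
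\end{proof}

The missing factor in this example is the denominator $1-w_u(F)$ of Theorem~\ref{thm:smooth}. In \cite[Appendix A.1]{Li} it is lost in the last equality. There a sum over all times, along the diffusion in which $u$ is held inactive, is identified with a sum that stops when $u$ is activated.

\section{Technical Lemmas}

The first lemma is the only cited result used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Ville's inequality \cite{Ville}]\label{lem:ville}
If $(Z_t)_{t\ge0}$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(\exists t:Z_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{lemma}

The second is a special case of \cite[Theorem 2]{APS}. It is used only for the counterexample and for the constant when $D=1$.

\begin{lemma}\label{lem:ridge}
Let $q\in[0,1]^N$, and let $(x_t,y_t)\in\{0,1\}^N\times\{0,1\}$ be an adapted sequence such that $y_t$ has mean $x_t^\top q$ given the past and $x_t$. Put $M_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat q_t=M_t^{-1}\sum_{s\le t}y_sx_s$. With probability at least $1-\delta$, for all $t\ge0$,
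\[
\norm{q-\hat q_t}_{M_t}\le\sqrt{N\log(1+t)+2\log(1/\delta)}+\sqrt N.
\]
\end{lemma}

\end{document}
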